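# Online Parameter-Free Fine Tuning with the Best Feature Map in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Side information lets a learner transfer knowledge across heterogeneous tasks, through a conditioning function that selects a starting point for each task. Existing parameter-free methods learn this function without tuning a step size, but they need a feature map chosen before any task is seen. We show that, for every choice of that map, their bound can lose a polynomial factor in the number $T$ of tasks.

We then give a deterministic online method that accepts an arbitrary bounded class of conditioning functions and competes with the best feature map for that class, chosen in hindsight among all maps of all dimensions. If the side information takes $N$ values, the price is $\sqrt{\log N}$ times logarithmic factors, and it does not depend on the input dimension. For every class defined by convex quadratic constraints, in sufficiently high dimension, the method attains up to this price the minimax regret of each individual sequence of side information. We also show that a price of order $\sqrt{\log N}/\log\log N$ is unavoidable. The method is explicit, but it takes exponential time.

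# Chapter 1. Introduction

## 1.1 Motivation

Suppose that $T$ tasks arrive one at a time, each with $n$ datapoints and a descriptor $s_t$. The main theorem of Xia [20, Theorem 4.3] bounds the regret against task vectors $w_1,\dots,w_T$. Up to logarithms and scale factors, the bound is
$$
\sqrt n\sum_{t=1}^T\|w_t-M\Phi_0(s_t)-b\|+\big(K\|M\|_F+\|b\|\big)\sqrt{nT}, \tag{1.1}
$$
for all $M$ and $b$. Here $\Phi_0$ is a feature map supplied by the user, and $K$ bounds its norm.

A user may know which conditioning functions are plausible, for instance the smooth ones, and still not know which feature map to use. Many maps represent the same class, and the best one depends on which descriptors will occur and how often. We ask whether an online learner can perform as if the map had been tuned after seeing the whole sequence.

## 1.2 Related Work & Contributions

The method of [20] combines the parameter-free multi-task learner of [5] with the conditioning functions of [4]. In both [4] and [20] the feature map is fixed.

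Online model selection [7, 3] competes with a list of feature maps, at the price of the square root of the logarithm of its length. Listing one map for each possible vector of descriptor frequencies would cost a factor of order at least $\sqrt{\min(N,T)}$.

Guarantees adapted to the observed sequence are known for particular geometries. McMahan and Streeter [16] compete with the best quadratic regularizer in hindsight on sets such as boxes and ellipsoids. The ZigZag algorithm [8] competes with the empirical Rademacher complexity, up to a factor governed by the UMD constant of the norm. Chaining methods [9, 14] attain minimax rates for scalar Hölder classes, and [14] also adapts to local smoothness. Learning with all descriptors known in advance is studied in [18]. We are not aware of an earlier result that competes with the best feature map for an arbitrary class.

Our contributions are the following.

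1. **A stronger across-tasks bound (Theorem 4.3).** We retain the guarantee of [20, Theorem 4.3]. In addition, for any bounded class $\mathcal F$, we replace $K\|M\|_F\sqrt T$ by the least value $V$ of $\sup\|M\|_F\,(\sum_t\|\Phi(s_t)\|^2)^{1/2}$ over all feature maps $\Phi$ representing $\mathcal F$, up to logarithms.
2. **Optimality on every sequence (Proposition 4.1).** For quadratic classes in high dimension, $V$ determines within a factor $\sqrt2$ the minimax regret of a learner who knows $s_1,\dots,s_T$ in advance.
3. **A polynomial gain (Proposition 5.1).** For a simple class, (1.1) can be of order $\sqrt n\,T^{2/3}$ whichever feature map is fixed, while our bound is $\tilde O(\sqrt{nT})$.
4. **A lower bound on the price (Proposition 5.2).** The factor $\sqrt{\log N}$ is necessary up to $\log\log N$.

The main new step is Proposition 4.2. It shows that $m$ observed descriptors, up to a logarithmic factor, specify a linear model with squared error $O(V^2/m)$. Its proof builds on leave-one-out symmetrization [10] and sample compression [15]. We take the addition of iterates from [3], and the use of one parameter-free learner per link of a chain from [14].

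## 1.3 Outline

Chapters 2 and 3 describe the setting and two base algorithms. Chapter 4 presents the method and its guarantees. Chapter 5 gives two examples, and Chapter 6 concludes. Full proofs of the sketched statements are in the appendices.

# Part I. Background

# Chapter 2. Fine Tuning Framework

## 2.1 Preliminaries

At the start of task $t=1,\dots,T$, the learner observes side information $s_t\in\mathcal S$. For $i=1,\dots,n$, it chooses $w_{t,i}\in\mathbb R^d$, receives $(x_{t,i},y_{t,i})$, and pays $\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle)$, where $\ell_{t,i}=\ell(\cdot,y_{t,i})$.

**Assumption 1.** Each $\ell(\cdot,y)$ is convex and $L$-Lipschitz, and $\|x_{t,i}\|\le R$.

Let $g_{t,i}$ be a subgradient of $\ell_{t,i}(\langle x_{t,i},\cdot\rangle)$ at $w_{t,i}$, and put $q_{t,i}=-g_{t,i}/(RL)$. Then $\|q_{t,i}\|\le1$, and by convexity
$$
\operatorname{Reg}(w_{1:T}):=\sum_{t,i}\Big[\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle)-\ell_{t,i}(\langle x_{t,i},w_t\rangle)\Big]\le RL\sum_{t,i}\langle q_{t,i},w_t-w_{t,i}\rangle. \tag{2.1}
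$$

**Assumption 2.** The set $\mathcal S$ is known and has $N\ge2$ elements.

Thus $\log_2N$ is the bit length of a descriptor. Corollary 4.4 treats infinite sets.

For $f:\mathcal S\to\mathbb R^d$, we write $\|f\|_T^2=\sum_t\|f(s_t)\|^2$ and $\|f\|_\infty=\max_s\|f(s)\|$. For a subspace $H\subseteq\mathbb R^{\mathcal S}$, the notation $f\in H^d$ means that every coordinate of $f$ lies in $H$. The vectors $\mathbf e_j$ form the standard basis, and $c$ denotes a universal constant that may change between occurrences.

## 2.2 Fine Tuning with a Fixed Feature Map

Let $\Phi_0:\mathcal S\to\mathbb R^k$ satisfy $\|\Phi_0(s)\|\le K$. Fix initial wealths $e,\mathscr E,E>0$ and let $\Psi(a)=\sqrt{\log(1+24a^2)}$. For residuals $u_1,\dots,u_T$, a matrix $M$ and a vector $b$, define
$$
\begin{aligned}
\mathsf A&=RL\Big[eT+\sqrt n\sum_t\|u_t\|\,\Psi(n\|u_t\|/e)\Big],\\
\mathsf B&=RLK\Big[\mathscr E+\sqrt{nT}\,\|M\|_F\,\Psi(nT\|M\|_F/\mathscr E)\Big],\\
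\mathsf C&=RL\Big[E+\sqrt{nT}\,\|b\|\,\Psi(nT\|b\|/E)\Big].
\end{aligned} \tag{2.2}
$$
Theorem 4.3 of [20] bounds the regret by $\mathsf A+\mathsf B+\mathsf C$, with $u_t=w_t-M\Phi_0(s_t)-b$ and with $2\sqrt2+\Psi$ in place of $\Psi$.

# Chapter 3. Parameter-Free Online Learning

## 3.1 Coin Betting in a Hilbert Space

Given rewards $q_1,q_2,\dots$ of norm at most one in a Hilbert space, the Krichevsky–Trofimov (KT) learner with wealth $\epsilon>0$ outputs
$$
\theta_r=\frac1r\Big(\epsilon+\sum_{l<r}\langle q_l,\theta_l\rangle\Big)\sum_{l<r}q_l .
$$

**Proposition 3.1 (Regret Bound for KT, [17, Corollary 5]).** *For every $r$ and every $u$,*
$$
\sum_{l\le r}\langle q_l,u-\theta_l\rangle\le\epsilon+\sqrt r\,\|u\|\,\Psi(r\|u\|/\epsilon).
$$

## 3.2 Coin Betting in a Subspace of Functions

We will run many learners, each with very small wealth. We therefore need a bound in which the dimension of the model and $\log(1/\epsilon)$ are added rather than multiplied. Algorithm 1 achieves this with a vector-output version of the potential of Kotłowski [11].

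Every $k$-dimensional subspace $H\subseteq\mathbb R^{\mathcal S}$ has a basis $\phi=(\phi_1,\dots,\phi_k)$ and points $\sigma_1,\dots,\sigma_k$ such that
$$
\phi_j(\sigma_l)=\mathbf 1\{j=l\},\qquad |\phi_j(s)|\le1\quad\text{for all }s. \tag{3.1}
$$
To obtain them, choose the points that maximize the absolute determinant of the evaluation matrix of any basis, and apply Cramer's rule. This is a barycentric spanner [1].

> **Algorithm 1. Subspace Coin Betting**
>
> **Input** a subspace $H$, an integer $p\ge\max(1,\dim H)$, wealth $\epsilon>0$
>
> **Initialize** $\phi$ as in (3.1), $W=\epsilon$, $G=0\in\mathbb R^{d\times k}$, $\Sigma=I/p^2$
>
> **For** each round $(t,i)$
>
> 1. Update $\Sigma\leftarrow\Sigma+\phi(s_t)\phi(s_t)^\top$ and set $v=G\Sigma^{-1}\phi(s_t)$.
> 2. Output $\theta_{t,i}=W\tanh(\|v\|)\,v/\|v\|$, or $0$ if $v=0$.
> 3. Receive $q_{t,i}$. Update $W\leftarrow W+\langle q_{t,i},\theta_{t,i}\rangle$ and $G\leftarrow G+q_{t,i}\phi(s_t)^\top$.

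If $H=\{0\}$, the algorithm always outputs zero.

**Proposition 3.2 (Regret Bound for Algorithm 1).** *Let $f\in H^d$ and $\nu^2=n\|f\|_T^2+\|f\|_\infty^2/p$. Then*
$$
\sum_{t,i}\langle q_{t,i},f(s_t)-\theta_{t,i}\rangle\le\epsilon+\nu\sqrt{p\log(1+nTp^2)+2\log(1+\nu/\epsilon)} .
$$

*Proof Sketch.* Up to a determinant factor, the wealth dominates $\epsilon\exp(\frac12\|G\Sigma^{-1/2}\|_F^2)$. The reward of $f$ is at most $\nu\|G\Sigma^{-1/2}\|_F$. See Appendix A. □

# Part II. Our Methods

# Chapter 4. Parameter-Free Fine Tuning over All Feature Maps

Throughout, $\mathcal F$ is a known, nonempty, uniformly bounded class of conditioning functions $\tau:\mathcal S\to\mathbb R^d$. The learner will compete with all multiples $\lambda\tau$, so the scale of $\mathcal F$ needs no tuning.

## 4.1 The advantage of using the right feature map

Let $P\subseteq\mathcal S$ be nonempty. A map $\Phi:P\to\mathbb R^k$, with $k$ arbitrary, *represents $\mathcal F$ on $P$* if every $\tau\in\mathcal F$ equals $M\Phi$ on $P$ for some $M$ with $\|M\|_F\le1$. Define
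$$
V=\min\Big\{\Big(\sum_{t=1}^T\|\Phi(s_t)\|^2\Big)^{1/2}:\ \Phi\text{ represents }\mathcal F\text{ on }\{s_1,\dots,s_T\}\Big\}, \tag{4.1}
$$
$$
\gamma(P)=\min\Big\{\max_{s\in P}\|\Phi(s)\|:\ \Phi\text{ represents }\mathcal F\text{ on }P\Big\}.
$$
Both minima exist. Indeed, one may take $k=|P|$, a large multiple of $s\mapsto\mathbf e_s$ represents $\mathcal F$, and the set of representing maps is closed. We fix a minimizer $\Phi_P$ for each $\gamma(P)$.

If any feature map of norm at most $K$ expresses $\mathcal F$ with matrices of norm at most $B$, then $V\le KB\sqrt T$. So $V$ is at most the corresponding factor in (1.1), for every feature map at once.

We call $\mathcal F$ *quadratic* if, for some family $\mathcal Q$ of positive semidefinite $N\times N$ matrices,
$$
\mathcal F=\Big\{\tau:\ \sum_{s,s'}Q(s,s')\langle\tau(s),\tau(s')\rangle\le1\ \text{ for all }Q\in\mathcal Q\Big\}.
$$
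Examples include:

- the linear classes $\{M\Phi_0:\|M\|_F\le1\}$ and $\{M\Phi_0:\|M\|_{\rm op}\le1\}$;
- bounded Lipschitz or Hölder balls for any metric on $\mathcal S$;
- bounded functions on a grid with bounded finite differences of any order;
- all intersections of such classes.

Fix $s_1,\dots,s_T$. Let $\operatorname{Val}$ be the least worst-case expected value of $\sup_{\tau\in\mathcal F}\operatorname{Reg}(\tau(s_1),\dots,\tau(s_T))$ attainable by a possibly randomized learner who knows this sequence in advance. The worst case is over losses and data satisfying Assumption 1.

**Proposition 4.1 (Minimax Regret of a Known Sequence).** *For every class, $\operatorname{Val}\le RL\sqrt n\,V$. If $\mathcal F$ is quadratic and $d\ge|\{s_1,\dots,s_T\}|$, then also $\operatorname{Val}\ge RL\sqrt{n/2}\,V$.*

*Proof Sketch.* The upper bound is gradient descent with the optimal map. For the lower bound, duality bounds $V$ by a nuclear norm, which random labels turn into regret. See Appendix B.1. □

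This duality is a form of the known relation between factorization norms and trace norms [12]. The conclusion parallels the optimality of linear methods on quadratically convex sets [6, 13].

## 4.2 A dictionary of feature maps

The minimizer in (4.1) depends on the future. We replace it by a dictionary of subspaces that depends only on $\mathcal F$.

**Selection.** Let $Z$ be a tuple of $2m$ points of $\mathcal S$. Among the sets that contain at least $m$ entries of $Z$, counted with multiplicity, let $P(Z)$ be one with the least $\gamma$. Ties are broken by a fixed ordering of the subsets of $\mathcal S$. Thus $P(Z)$ does not depend on the order of the entries.

**Blocks.** A *block of size $m$* is a tuple $\beta=(a_1,\dots,a_{2m-1};j)$, with *anchors* $a_l\in\mathcal S$ and $0\le j<2m$. For $s\in\mathcal S$, put $P=P(a_1,\dots,a_{2m-1},s)$. The block *accepts* $s$ if $s\in P$.

If it accepts $s$, project $\Phi_P(s)$ orthogonally onto the span of $\{\Phi_P(a_l):l\le j,\ a_l\in P\}$. Write the projection as
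$$
\sum_{l\le j,\ a_l\in P}c_{\beta,l}(s)\,\Phi_P(a_l),
$$
using the coefficient vector of least norm. All other coefficients $c_{\beta,l}(s)$ are zero. Note that the map $\Phi_P$ changes with the query point $s$.

**Lists.** A list $(\beta_1,\dots,\beta_J)$ of blocks of size $m$ defines the subspace of $\mathbb R^{\mathcal S}$ spanned by the functions
$$
s\mapsto c_{\beta_\alpha,l}(s)\,\mathbf 1\{\beta_\alpha\text{ is the first block that accepts }s\},\qquad \alpha\le J,\ l<2m .
$$
Let $\mathcal U(m,J)$ be the family of these subspaces. Each has dimension at most $2mJ$, and
$$
|\mathcal U(m,J)|\le(2mN^{2m-1})^J\le N^{4mJ}.
$$

**Proposition 4.2 (Approximation by the Dictionary).** *Let $J=\lceil4\log(2T)\rceil$ and $m\ge J$. For every sequence $s_1,\dots,s_T$ and every $\tau\in\mathcal F$, there are $U\in\mathcal U(m,J)$ and $f\in U^d$ such that*
$$
\|\tau-f\|_T\le\frac{12V}{\sqrt m},\qquad\|f\|_\infty\le V .
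$$

*Proof Sketch.* Draw the anchors at random from the tasks not yet accepted. By symmetry, a block accepts half of those tasks on average and predicts $\tau$ accurately on them. After $J$ blocks no task remains. A Hardy-type inequality sums the errors. See Appendix B.2. □

For $p\ge1$, let $\mathcal H_p$ consist of the following subspaces:

- the spaces $U+U'$ with $U\in\mathcal U(m,J)$ and $U'\in\mathcal U(2m,J)$, over all $m,J\ge1$ with $6mJ=p$;
- for each nonempty set of at most $p$ points, the space of functions supported on it.

Every member of $\mathcal H_p$ has dimension at most $p$, and
$$
|\mathcal H_p|\le\tfrac p6N^{2p}+N^p\le N^{3p}. \tag{4.2}
$$

## 4.3 Estimating the feature map from data

> **Algorithm 2. Parameter-Free Fine Tuning over All Feature Maps**
>
> **Input** $\mathcal F$, $R$, $L$, wealths $e,\mathscr E,E,\varepsilon>0$, and a map $\Phi_0$ with bound $K>0$ (the map may be zero)
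>
> **Initialize** KT learners for $M$ and $b$, with wealths $\mathscr E$ and $E$. For each $p\ge1$ and $H\in\mathcal H_p$, initialize Algorithm 1 with input $(H,p,\varepsilon N^{-4p})$.
>
> **For** $t=1,\dots,T$: receive $s_t$ and start a within-task KT learner for $u_t$, with wealth $e$. **For** $i=1,\dots,n$:
>
> 1. Collect the outputs of all learners and play
> $$w_{t,i}=u_{t,i}+M_{t,i}\Phi_0(s_t)+b_{t,i}+\sum_{p\ge1}\sum_{H\in\mathcal H_p}\theta^{p,H}_{t,i}.$$
> 2. Receive the datapoint and compute $q_{t,i}$.
> 3. Send $q_{t,i}\Phi_0(s_t)^\top/K$ to the learner for $M$, and $q_{t,i}$ to all the others.

By (4.2), the total initial wealth of the dictionary is at most $\varepsilon$. Each wealth stays positive and at most doubles in a round, so the series in step 1 converges absolutely. The algorithm does not use $T$. If an upper bound on $T$ is known, the proof shows that finitely many values of $p$ suffice.

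**Theorem 4.3 (Across-Tasks Regret Bound for Algorithm 2).** *Let Assumptions 1 and 2 hold, and consider any sequence of side information and data. For all $\tau\in\mathcal F$, $\lambda\ge0$, $M$, $b$ and $w_1,\dots,w_T$,*
$$
\operatorname{Reg}(w_{1:T})\le\mathsf A+\mathsf B+\mathsf C+\mathsf D. \tag{4.3}
$$
*Here $\mathsf A,\mathsf B,\mathsf C$ are given by (2.2), with $u_t=w_t-\lambda\tau(s_t)-M\Phi_0(s_t)-b$, and*
$$
\mathsf D=RL\Big[\varepsilon+c\,\lambda V\sqrt n\,\log^{3/2}(2T)\sqrt{\log(NnT)+\log(1+\lambda V/\varepsilon)}\Big].
$$

*Proof Sketch.* Apply Proposition 4.2 with geometrically growing $m$, and write $\tau$ as a sum of successive differences. Up to logarithms, the difference at size $m$ has squared norm $V^2/m$. It lies in a subspace whose dimension and description length are of order $m$. These factors cancel in Proposition 3.2. See Appendix B.3. □

Setting $\lambda=0$ recovers [20, Theorem 4.3], without its $2\sqrt2$ terms and with the additive constant $RL\varepsilon$.

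Now take $M=0$, $b=0$ and $w_t=\lambda\tau(s_t)$, under the conditions of the lower bound in Proposition 4.1. Apart from the initial wealths, the regret is then within the displayed logarithmic factors of the minimax regret against $\lambda\mathcal F$ with the sequence known in advance. This holds for every sequence and every $\lambda$ simultaneously.

The same proof gives two variants:

- Using wealth $e/t^2$ on task $t$ replaces $eT$ by $2e$, and multiplies the argument of the $t$-th $\Psi$ by $t^2$.
- Given countably many classes with weights $\pi_j$ summing to one, run the dictionary of class $j$ with wealth $\pi_j\varepsilon$. Then (4.3) holds for every class, with $\pi_j\varepsilon$ inside the last logarithm.

**Corollary 4.4 (Infinite Sets of Side Information).** *Let $\mathcal S$ be arbitrary and $\delta>0$. Suppose that $\pi:\mathcal S\to\mathcal S$ takes $N\ge2$ values and that $\|\tau(s)-\tau(\pi(s))\|\le\delta$ for all $s$ and all $\tau\in\mathcal F$. Build the dictionary on $\pi(\mathcal S)$ and give it the points $\pi(s_t)$. Then (4.3) holds with $\|u_t\|+\lambda\delta$ in place of $\|u_t\|$, and $\sqrt2\,(V+\delta T)$ in place of $V$.*

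The proof is in Appendix B.4. For example, for a class of 1-Lipschitz functions on $[0,1]^a$, the choice $\delta=1/T$ gives $\log N=O(a\log(2aT))$.

## 4.4 Statistical Setting

Let $\mathcal R_\mu(w)=\mathbb E_{(x,y)\sim\mu}\,\ell(\langle x,w\rangle,y)$, and assume that it has a minimizer $w_\mu$. Suppose that, given the tasks $(\mu_t,s_t)$, the datapoints are independent and those of task $t$ have law $\mu_t$. Put $\bar w_t=\frac1n\sum_iw_{t,i}$.

**Corollary 4.5 (Multi-Task and Transfer Risk).** *Fix $\tau,\lambda,M,b$ and take $w_t=w_{\mu_t}$. Then*
$$
\frac1T\sum_t\mathbb E\big[\mathcal R_{\mu_t}(\bar w_t)-\mathcal R_{\mu_t}(w_{\mu_t})\big]\le\frac{\mathbb E[\mathsf A+\mathsf B+\mathsf C+\mathsf D]}{nT}.
$$
*If the tasks are i.i.d., the same quantity bounds the expected excess risk of the following estimator on a new task. Draw $t$ uniformly, restore the state of Algorithm 2 before task $t$, run it on the new task, and average its iterates.*

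*Proof.* This is the usual online-to-batch conversion, as in [5]. Given the tasks, $w_{t,i}$ is independent of $(x_{t,i},y_{t,i})$. Take expectations in (4.3) and apply Jensen's inequality. In the i.i.d. case, the new task and task $t$ have the same joint law with the restored state. □

# Chapter 5. Examples

## 5.1 Cluster Example

The first example shows that no fixed feature map makes (1.1) competitive with $V$. This remains true if $K\sqrt T$ is replaced by its data-dependent version.

**Proposition 5.1.** *Let $\mathcal S=\{0,\dots,m\}$, $d\ge m\ge1$, $T=m^3+m^2$ and $\mathcal F=\{\tau:\|\tau\|_\infty\le1\}$. For every feature map $\Phi_0$, there are a sequence with $V\le2\sqrt T$ and a function $\tau\in\mathcal F$ such that, for all $M$ and $b$,*
$$
\sum_t\|\tau(s_t)-M\Phi_0(s_t)-b\|+\|M\|_F\Big(\sum_t\|\Phi_0(s_t)\|^2\Big)^{1/2}+\|b\|\sqrt T\ \ge\ (T/2)^{2/3}.
$$

*Proof Sketch.* Use one large cluster and $m$ small clusters with orthogonal task vectors. See Appendix C.1. □

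Against $w_t=\tau(s_t)$, the bound of [20] is therefore $\Omega(RL\sqrt n\,T^{2/3})$. Theorem 4.3, with within-task wealths $e/t^2$, gives $\tilde O(RL\sqrt{nT})$.

## 5.2 Threshold Example

The second example shows that the dependence on $N$ cannot be removed.

**Proposition 5.2.** *Let $N\ge2$ and $r=\min(T,\lfloor\log_2N\rfloor)$. For every $d$, there is a quadratic class on $N$ points with the following property. For every possibly randomized online learner, there are a sequence of tasks with $V>0$ and a function $\tau\in\mathcal F$ such that*
$$
\mathbb E\operatorname{Reg}(\tau(s_1),\dots,\tau(s_T))\ge\frac{\sqrt r}{4(\lceil\log_2r\rceil+1)}\;RL\sqrt n\,V .
$$

*Proof Sketch.* The binary-search adversary of [2] forces regret of order $\sqrt{nTr}$. It visits only $r$ points, on which a dyadic feature map has norm $O(\log r)$. See Appendix C.2. □

# Part III. Conclusions

# Chapter 6. Conclusions

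Parameter-free fine tuning can compete with the best feature map in hindsight for any bounded class of conditioning functions. For quadratic classes in high dimension, this gives the minimax regret of every sequence of side information, up to logarithmic factors. The square-root dependence on the bit length of a descriptor is essentially necessary.

Two questions remain open. Our dictionary has exponential size, and we do not know whether a polynomial-time method has the same guarantee. We also do not know how much of the factor $\log^{3/2}T$ is needed.

# Appendix A. Proof of Proposition 3.2

Number the rounds $r=1,\dots,nT$. Let $W_r,G_r,\Sigma_r$ be the state after round $r$, and put $z_r=\|G_r\Sigma_r^{-1/2}\|_F$. In round $r$, write $\phi=\phi(s_t)$, $q=q_{t,i}$ and $h_r=\phi^\top\Sigma_r^{-1}\phi\in[0,1)$.

The Sherman–Morrison formula gives
$$
\Sigma_{r-1}^{-1}=\Sigma_r^{-1}+\frac{\Sigma_r^{-1}\phi\phi^\top\Sigma_r^{-1}}{1-h_r}.
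$$
Since $v=G_{r-1}\Sigma_r^{-1}\phi$, it follows that $\|G_{r-1}\Sigma_r^{-1/2}\|_F^2\le z_{r-1}^2-\|v\|^2$. Expanding $G_r=G_{r-1}+q\phi^\top$, we get
$$
z_r^2\le z_{r-1}^2-\|v\|^2+2\langle q,v\rangle+h_r. \tag{A.1}
$$

For $a\ge0$ and $|u|\le1$, convexity gives
$$
\exp(au)\le\cosh a\,(1+u\tanh a)\le\exp(a^2/2)(1+u\tanh a).
$$
Take $a=\|v\|$ and $au=\langle q,v\rangle$. With (A.1), this yields
$$
\frac{W_r}{W_{r-1}}\ge\exp\Big(\langle q,v\rangle-\frac{\|v\|^2}2\Big)\ge\exp\Big(\frac{z_r^2-z_{r-1}^2-h_r}2\Big).
$$

Next, $h_r=1-\det\Sigma_{r-1}/\det\Sigma_r\le\log(\det\Sigma_r/\det\Sigma_{r-1})$. Since $\|\phi\|^2\le k\le p$, the inequality of arithmetic and geometric means gives
$$
\sum_rh_r\le\bar h:=p\log(1+nTp^2).
$$
With $z=z_{nT}$, we conclude that
$$
\sum_{t,i}\langle q_{t,i},\theta_{t,i}\rangle=W_{nT}-\epsilon\ge\epsilon\exp\big((z^2-\bar h)/2\big)-\epsilon. \tag{A.2}
$$

By (3.1), $f=F\phi$, where $F$ has columns $f(\sigma_j)$. Hence
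$$
\|F\Sigma_{nT}^{1/2}\|_F^2=\|F\|_F^2/p^2+n\|f\|_T^2\le\nu^2,
$$
and so $\sum_{t,i}\langle q_{t,i},f(s_t)\rangle=\langle G_{nT},F\rangle_F\le\nu z$.

Put $\zeta^2=\bar h+2\log(1+\nu/\epsilon)$. By (A.2), it suffices to show that
$$
\nu z-\epsilon\exp\big((z^2-\bar h)/2\big)\le\nu\zeta .
$$
This is clear if $z\le\zeta$. If $z>\zeta$, then
$$
\epsilon\exp\big((z^2-\bar h)/2\big)\ge\nu\exp\big((z^2-\zeta^2)/2\big)\ge\nu\big(1+(z-\zeta)^2/2\big)\ge\nu(z-\zeta).\qquad\square
$$

# Appendix B. Proofs of the statements in Chapter 4

## B.1 Proof of Proposition 4.1

**Upper bound.** Let $\Phi$ attain (4.1). Run online gradient descent on $M$, starting from zero with step $\eta$, and play $M\Phi(s_t)$. The standard bound on its regret against $\|M\|_F\le1$ is $1/(2\eta)+\eta R^2L^2nV^2/2$. The infimum over $\eta$ is $RL\sqrt n\,V$.

**Duality.** Let $\mathcal F$ be quadratic, and put $\rho=\sup_{\tau\in\mathcal F}\|\tau\|_\infty$. Define
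$$
\mathcal G=\{\Gamma\succeq0:\operatorname{tr}(Q\Gamma)\le1\text{ for all }Q\in\mathcal Q\}.
$$
A function belongs to $\mathcal F$ exactly when its Gram matrix belongs to $\mathcal G$. The set $\mathcal G$ is closed and convex, and it contains every positive semidefinite matrix below one of its members.

It is also bounded. If $\Gamma\in\mathcal G$ and $\Gamma(s,s)>0$, the function $\Gamma(s,\cdot)\,\mathbf e_1/\sqrt{\Gamma(s,s)}$ has Gram matrix at most $\Gamma$. It therefore lies in $\mathcal F$, which gives $\Gamma(s,s)\le\rho^2$.

Let $\sigma_1,\dots,\sigma_k$ be the distinct visited points, with multiplicities $T_1,\dots,T_k$. Put
$$
\tilde\Gamma=\big(\sqrt{T_jT_l}\,\Gamma(\sigma_j,\sigma_l)\big)_{j,l\le k},\qquad v=\max_{\Gamma\in\mathcal G}\operatorname{tr}\tilde\Gamma^{1/2}.
$$
We claim that $V\le v$. For $\eta>0$, let $\Gamma_\eta$ maximize $\operatorname{tr}(\tilde\Gamma+\eta I)^{1/2}$ over $\mathcal G$. Put $C=(\tilde\Gamma_\eta+\eta I)^{1/2}$ and $v_\eta=\operatorname{tr}C$, so that $v_\eta\le v+k\sqrt\eta$. First-order optimality gives
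$$
\operatorname{tr}(C^{-1}\tilde\Gamma)\le\operatorname{tr}(C^{-1}\tilde\Gamma_\eta)\le v_\eta\qquad\text{for all }\Gamma\in\mathcal G .
$$

Define $\Phi(\sigma_j)=\sqrt{v_\eta/T_j}\,C^{1/2}\mathbf e_j$. For $\tau\in\mathcal F$, let $X$ have columns $\sqrt{T_j}\,\tau(\sigma_j)$, and set $M=XC^{-1/2}/\sqrt{v_\eta}$. Then $M\Phi(\sigma_j)=\tau(\sigma_j)$, and $\|M\|_F^2=\operatorname{tr}(C^{-1}X^\top X)/v_\eta\le1$. Moreover, $\sum_t\|\Phi(s_t)\|^2=v_\eta^2$. Letting $\eta\to0$ proves the claim.

**Lower bound.** Let $\Gamma$ attain $v$, and let $\tau_0:\mathcal S\to\mathbb R^N$ have Gram matrix $\Gamma$. The matrix with columns $\sqrt{T_j}\,\tau_0(\sigma_j)$ has a polar decomposition $O\tilde\Gamma^{1/2}$, where $O$ has $k$ orthonormal columns.

Put $\tau=O^\top\tau_0$, with values in $\mathbb R^k\subseteq\mathbb R^d$. Its Gram matrix is at most $\Gamma$, so $\tau\in\mathcal F$. Changing the signs of its coordinates keeps it in $\mathcal F$. Also,
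$$
\sqrt{T_j}\,\langle\mathbf e_j,\tau(\sigma_j)\rangle=(\tilde\Gamma^{1/2})_{jj}\ge0.
$$

Use the loss $L|\hat y-y|$. On tasks with $s_t=\sigma_j$, take $x_{t,i}=R\mathbf e_j$ and $y_{t,i}=R\rho\,\xi_{t,i}$, where the $\xi_{t,i}$ are independent uniform signs. Every learner has expected loss at least $RL\rho$ per round. A vector $w$ with $\|w\|\le\rho$ has loss $RL(\rho-\xi_{t,i}\langle\mathbf e_j,w\rangle)$.

Let $\Xi_j$ be the sum of the $nT_j$ signs at $\sigma_j$, and multiply coordinate $j$ of $\tau$ by the sign of $\Xi_j$. A sum of $l$ independent uniform signs has expected absolute value at least $\sqrt{l/2}$ [19]. The expected regret is therefore at least
$$
RL\sum_j\mathbb E|\Xi_j|\,\langle\mathbf e_j,\tau(\sigma_j)\rangle\ge RL\sqrt{n/2}\;v\ge RL\sqrt{n/2}\;V.\qquad\square
$$

## B.2 Proof of Proposition 4.2

Let $\Phi^*$ attain (4.1), and put $\kappa_t=\|\Phi^*(s_t)\|$. Then $\sum_t\kappa_t^2=V^2$. For a block $\beta$ with anchors $a_l$, define
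$$
f_\beta(s)=\sum_lc_{\beta,l}(s)\,\tau(a_l).
$$
For each nonempty $P$, choose $M_P$ with $\|M_P\|_F\le1$ and $\tau=M_P\Phi_P$ on $P$. If $\beta$ accepts $s$, with selected set $P$ and orthogonal projection $\Pi$, then
$$
f_\beta(s)=M_P\Pi\,\Phi_P(s),\qquad\tau(s)-f_\beta(s)=M_P(I-\Pi)\Phi_P(s). \tag{B.1}
$$

**Lemma B.1 (One Block).** *Let $\mathcal I$ be a set of $r\ge1$ tasks. There is a block $\beta$ of size $m$ that fails to accept $s_t$ for at most $3r/4$ tasks $t\in\mathcal I$, satisfies $\|f_\beta\|_\infty\le V$, and has*
$$
\sum_{t\in\mathcal I:\ \beta\text{ accepts }s_t}\|\tau(s_t)-f_\beta(s_t)\|^2\le\frac8{mr}\Big(\sum_{t\in\mathcal I}\kappa_t\Big)^2+\frac{4V^2}{m^2}. \tag{B.2}
$$

*Proof.* Draw $2m$ tasks independently and uniformly from $\mathcal I$, and let $Z=(z_1,\dots,z_{2m})$ be their side information. Independently, draw $j$ uniformly from $\{0,\dots,2m-1\}$. Put $s=z_{j+1}$. Let $\beta$ have index $j$ and, as anchors, the other entries of $Z$ in their original order.

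The point $s$ is independent of $\beta$, and it is the side information of a uniform task of $\mathcal I$. The set selected for $s$ is $P=P(Z)$, which does not depend on $j$.

Condition on $Z$. At least half of its entries lie in $P$, so $\beta$ accepts $s$ with probability at least $1/2$. Let $\Pi_j$ project onto the span of $\{\Phi_P(z_l):l\le j,\ z_l\in P\}$. The vectors
$$
(I-\Pi_j)\Phi_P(z_{j+1}),\qquad\text{over those }j\text{ with }z_{j+1}\in P,
$$
are Gram–Schmidt residuals. They are mutually orthogonal and have norm at most $\gamma(P)$. Their images under $M_P$ thus have total squared norm at most $\gamma(P)^2$. By (B.1),
$$
\mathbb E\big[\mathbf 1\{\beta\text{ accepts }s\}\,\|\tau(s)-f_\beta(s)\|^2\,\big|\,Z\big]\le\frac{\gamma(P)^2}{2m}. \tag{B.3}
$$

The $m$ entries of $Z$ with the smallest values of $\|\Phi^*\|$ form a candidate in the definition of $P(Z)$, and $\Phi^*$ represents $\mathcal F$ on them. Hence $\gamma(P)$ is at most the $m$-th smallest of the $2m$ values $\|\Phi^*(z_l)\|$. This is at most twice their average. The values are independent, so
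$$
\mathbb E\,\gamma(P)^2\le4\Big[\Big(\frac1r\sum_{t\in\mathcal I}\kappa_t\Big)^2+\frac{V^2}{2mr}\Big].
$$

Take expectations in (B.3) and multiply by $r$. This shows that the expected left side of (B.2) is at most one quarter of its right side. By Markov's inequality, (B.2) fails with probability at most $1/4$. The expected number of tasks not accepted is at most $r/2$, so it exceeds $3r/4$ with probability at most $2/3$. Since $1/4+2/3<1$, some block has both properties.

Finally, the anchors of this block are visited points. For any query $s\in\mathcal S$, the set of anchors contains at least $2m-1\ge m$ entries, so it is a candidate for the selection. The selected set therefore has $\gamma(P)\le\max_t\kappa_t\le V$. By (B.1), $\|f_\beta(s)\|\le V$ if $s$ is accepted. Otherwise $f_\beta(s)=0$. □

*Proof of Proposition 4.2.* Start with $\mathcal I_1=\{1,\dots,T\}$. While $\mathcal I_\alpha$ is nonempty, apply Lemma B.1 to obtain $\beta_\alpha$, and let $\mathcal I_{\alpha+1}$ be the tasks of $\mathcal I_\alpha$ that it does not accept.

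The sizes $r_\alpha=|\mathcal I_\alpha|$ satisfy $r_{\alpha+1}\le3r_\alpha/4$. Since $(3/4)^JT<1$, at most $J$ blocks are produced. Repeat the last block, if necessary, to obtain a list of length $J$. Let $U\in\mathcal U(m,J)$ be its subspace.

Define $f(s)=f_{\beta_\alpha}(s)$, where $\beta_\alpha$ is the first block that accepts $s$, and put $f(s)=0$ if there is none. Then $f\in U^d$ and $\|f\|_\infty\le V$.

To sum the errors, order the norms as $\kappa_{(1)}\ge\dots\ge\kappa_{(T)}$. By Cauchy–Schwarz and $\sum_{i\le r}i^{-1/2}\le2\sqrt r$,
$$
\frac1{r_\alpha}\Big(\sum_{t\in\mathcal I_\alpha}\kappa_t\Big)^2\le\frac1{r_\alpha}\Big(\sum_{i\le r_\alpha}\kappa_{(i)}\Big)^2\le2\sum_{i\le r_\alpha}\sqrt{i/r_\alpha}\;\kappa_{(i)}^2 .
$$
For each $i$,
$$
\sum_{\alpha:\,r_\alpha\ge i}\sqrt{i/r_\alpha}\le\sum_{l\ge0}(3/4)^{l/2}<7.5 .
$$
Summing (B.2) over the nonempty sets $\mathcal I_\alpha$, and using $m\ge J$, we obtain
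$$
\|\tau-f\|_T^2\le\frac{120V^2}m+\frac{4JV^2}{m^2}\le\frac{124V^2}m.\qquad\square
$$

## B.3 Proof of Theorem 4.3

**Decomposing the comparator.** Put $J=\lceil4\log(2T)\rceil\ge3$, $m_l=2^lJ$ and $p_l=3m_lJ$. For $1\le l<J$, let $U_l$ and $f_l$ be given by Proposition 4.2 with $m=m_l$. Put $f_0=0$, and choose any $U_0\in\mathcal U(m_0,J)$. Let $f_J$ equal $\tau$ on the visited points and $f_{J-1}$ elsewhere.

With $\Delta_l=f_l-f_{l-1}$, we have $\tau(s_t)=\sum_{l=1}^J\Delta_l(s_t)$ for every $t$.

Each $\Delta_l$ belongs to $H_l^d$ for some $H_l\in\mathcal H_{p_l}$. For $l<J$, take $H_l=U_{l-1}+U_l$, noting that $p_l=6m_{l-1}J$. For $l=J$, take the space of functions supported on the visited points, noting that $T\le p_J$. The numbers $p_l$ are distinct, so these correspond to $J$ different learners.

Since $\|\tau(s_t)\|\le\kappa_t$, we have $\|\tau\|_T\le V$. Proposition 4.2 and the triangle inequality now give
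$$
\|\Delta_l\|_\infty\le2V,\qquad\|\Delta_1\|_T\le6V,\qquad\|\Delta_l\|_T\le\frac{29V}{\sqrt{m_l}}\quad(l\ge2).
$$
Put $\nu_l^2=\lambda^2\big(n\|\Delta_l\|_T^2+\|\Delta_l\|_\infty^2/p_l\big)$. Then $\nu_l\le9\lambda V\sqrt n$ for every $l$, and
$$
\nu_1\sqrt{p_1}\le15\lambda VJ\sqrt n,\qquad\nu_l\sqrt{p_l}\le51\lambda V\sqrt{nJ}\quad(l\ge2).
$$
Therefore
$$
\sum_{l=1}^J\nu_l\sqrt{p_l}\le66\,\lambda V\sqrt n\,J^{3/2}. \tag{B.4}
$$

**Regret of the dictionary.** Apply Proposition 3.2 with comparator $\lambda\Delta_l$ to the learner $(p_l,H_l)$, and with comparator zero to every other dictionary learner. The initial wealths sum to at most $\varepsilon$. Hence
$$
\sum_{t,i}\Big\langle q_{t,i},\ \lambda\tau(s_t)-\sum_{p,H}\theta^{p,H}_{t,i}\Big\rangle\le\varepsilon+\sum_{l=1}^J\nu_l\sqrt{p_l}\,\Lambda_l,
$$
where
$$
\Lambda_l^2=\log(1+nTp_l^2)+8\log N+2\log(1+\nu_l/\varepsilon).
$$
Because $p_l\le3\cdot2^JJ^2$, $\nu_l\le9\lambda V\sqrt n$ and $N\ge2$, we have
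$$
\Lambda_l^2\le c\,\big[\log(NnT)+\log(1+\lambda V/\varepsilon)\big].
$$
By (B.4), the linear regret of the dictionary is at most $\mathsf D/(RL)$.

**The remaining learners.** By the definitions of $u_t$ and $w_{t,i}$,
$$
w_t-w_{t,i}=(u_t-u_{t,i})+(M-M_{t,i})\Phi_0(s_t)+(b-b_{t,i})+\Big(\lambda\tau(s_t)-\sum_{p,H}\theta^{p,H}_{t,i}\Big).
$$
Insert this into (2.1). Proposition 3.1, applied to each task, bounds the contribution of the first term by $\mathsf A$. For the second term, use
$$
\langle q_{t,i},(M-M_{t,i})\Phi_0(s_t)\rangle=K\big\langle q_{t,i}\Phi_0(s_t)^\top/K,\ M-M_{t,i}\big\rangle_F .
$$
Proposition 3.1, applied over all $nT$ rounds, then bounds the second and third contributions by $\mathsf B$ and $\mathsf C$. The fourth is at most $\mathsf D$. □

## B.4 Proof of Corollary 4.4

Finiteness of $\mathcal S$ was used only by the dictionary. The preceding proof therefore applies with $\tau(\pi(s_t))$ in place of $\tau(s_t)$, which changes each residual by at most $\lambda\delta$. It also replaces $V$ by the value $V'$ of the sequence $\pi(s_1),\dots,\pi(s_T)$. The bound is increasing in $\|u_t\|$ and in $V$, so it remains to bound $V'$.

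Let $\Phi^*$ attain (4.1) for the original sequence. For each visited value $a$ of $\pi$, let $t(a)$ minimize $\|\Phi^*(s_t)\|$ among the tasks with $\pi(s_t)=a$. Define
$$
\Phi'(a)=\sqrt2\,\big(\Phi^*(s_{t(a)}),\ \delta\sqrt T\,\mathbf e_a\big).
$$
Let $\tau\in\mathcal F$ equal $M\Phi^*$ on the visited points, with $\|M\|_F\le1$. Let $M'$ have columns $(\tau(a)-\tau(s_{t(a)}))/(\delta\sqrt T)$. There are at most $T$ columns, so $\|M'\|_F\le1$.

The matrix $[M,M']/\sqrt2$ has norm at most one and maps $\Phi'(a)$ to $\tau(a)$. Thus $V'^2\le2V^2+2\delta^2T^2$. □

# Appendix C. Proofs of the statements in Chapter 5

## C.1 Proof of Proposition 5.1

Relabel the points so that $\|\Phi_0(s)\|$ is largest at $s=0$, and call this value $K$. Let $0$ occur $T_0=m^3$ times, and let every other point $s$ occur $T_s=m$ times.

Put $\omega=\sum_s\sqrt{T_s}=2m^{3/2}$. The map $s\mapsto(\omega/\sqrt{T_s})^{1/2}\mathbf e_s$ represents $\mathcal F$, because the required matrix has squared norm at most $\sum_s\sqrt{T_s}/\omega=1$. Its objective in (4.1) equals $\omega$. Hence $V\le\omega\le2\sqrt T$.

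Let $\tau(0)=0$ and $\tau(s)=\mathbf e_s$ for $s\ge1$. For all $M$ and $b$,
$$
\begin{aligned}
m^2&=m\sum_{s=1}^m\langle\mathbf e_s,\tau(s)\rangle\\
&\le\sum_t\|\tau(s_t)-M\Phi_0(s_t)-b\|+m\Big\langle M,\sum_{s=1}^m\mathbf e_s\Phi_0(s)^\top\Big\rangle_F+m\Big\langle b,\sum_{s=1}^m\mathbf e_s\Big\rangle\\
&\le\sum_t\|\tau(s_t)-M\Phi_0(s_t)-b\|+m^{3/2}\big(K\|M\|_F+\|b\|\big).
\end{aligned}
$$
The claim follows from $m^3K^2\le\sum_t\|\Phi_0(s_t)\|^2$ and $m^3\le T\le2m^3$. □

## C.2 Proof of Proposition 5.2

Let $\mathcal S=\{1,\dots,N\}$. Let $\mathcal F$ consist of the functions with $\|\tau\|_\infty\le1$ and
$$
\sum_j\|\tau(a_{j+1})-\tau(a_j)\|^2\le4\qquad\text{for every increasing sequence }(a_j).
$$
This class is quadratic. It contains the thresholds $s\mapsto\operatorname{sign}(s-\vartheta)\,\mathbf e_1$ for all half-integers $\vartheta$. In particular, $V>0$ on every sequence.

**The value of $V$.** Consider a sequence supported on $\sigma_0<\dots<\sigma_{r-1}$, and put $h=\lceil\log_2r\rceil$. For $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit cleared. Let $M$ have as columns $\tau(\sigma_0)$ and the increments $\tau(\sigma_j)-\tau(\sigma_{j^-})$.

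For a fixed position of the lowest nonzero digit, the intervals $[j^-,j]$ do not overlap. There are at most $h$ positions, so $\|M\|_F^2\le1+4h$. Each $\tau(\sigma_j)$ is a sum of at most $h+1$ columns, whose indices do not depend on $\tau$. Rescaling the corresponding indicator features gives
$$
V\le\sqrt{(1+4h)(h+1)T}\le2(h+1)\sqrt T. \tag{C.1}
$$

**The adversary.** Use $r$ phases of $\lfloor T/r\rfloor$ tasks, with loss $L|\hat y-y|$, inputs $R\mathbf e_1$ and labels $R\xi_{t,i}$. The $\xi_{t,i}$ are independent uniform signs.

Start with the interval $\{1,\dots,2^r-1\}$. In each phase, all tasks have the median of the current interval as their side information. If the signs of the phase have a nonnegative sum, keep the part of the interval below the median. Otherwise keep the part above it. Any tasks left after the last phase repeat its side information and have zero inputs, so they add no regret.

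By construction, a single threshold agrees with the sign of the sum in every phase. As in Appendix B.1, the expected regret against it is at least
$$
RL\,r\sqrt{n\lfloor T/r\rfloor/2}\ge\tfrac12RL\sqrt{nTr}.
$$
The tasks and the threshold depend only on the signs. Some fixed choice of signs therefore gives this lower bound in expectation over the learner's randomness alone. That sequence visits $r$ points, and (C.1) completes the proof. □
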